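# A Short Hardness Proof for the Least-Dependency Constrained Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The Least-Dependency Constrained Spanning Tree Problem asks for a spanning tree of a graph G in which every edge that has in-neighbors in a digraph D is accompanied by one of them. Viana and Campêlo stated that it is NP-complete even if G is a chordal cactus, with diameter 2 or with maximum degree 3, and D is a disjoint union of arborescences of height 2. We prove this by a direct reduction from 3-SAT that has no variable gadgets and needs only height at most 1. A second reduction gives NP-completeness when G is planar bipartite with diameter 3 and every component of D is an oriented cycle. We also show that the instances built in the original cactus reduction can be decided in polynomial time.*

## 1. Introduction

Spanning trees become hard to find when the choice of one edge restricts the choice of others. Conflict and forcing constraints on pairs of edges are well-studied examples [Darmann et al. 2011, Zhang et al. 2011]. This note concerns the directed constraints introduced in [Viana and Campêlo n.d.].

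Consider a connected simple graph $G=(V,E)$ and a digraph $D=(E,A)$. The *dependencies* of $e\in E$ are its in-neighbors in $D$. A spanning tree of $G$ is *feasible* if, whenever it contains an edge that has dependencies, it contains at least one of them. The *Least-Dependency Constrained Spanning Tree Problem*, L-DCST$(G,D)$, asks whether such a tree exists. It belongs to NP, since feasibility is checked edge by edge. Its hardness passes to the minimum-weight version by taking unit weights.

The main theorem of [Viana and Campêlo n.d.] is the cactus statement in the abstract. The reduction given there starts from 2 in 3 3-SAT, and Section 3 shows that it does not work as described. Hardness for planar chordal graphs with the same bounds appears in [Viana and Campêlo 2020], which we know only through the account in [Viana et al. 2021]. The latter paper treats outerplanar chordal graphs of diameter 2, with components of $D$ on at most three vertices. It reduces from a bounded-occurrence version of SAT, with a triangle and a pendant edge per variable and a fan per clause. Because of the fans, its graphs need not be cacti.

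The two reductions just described store a truth assignment in the tree. Each therefore needs variable gadgets, as well as extra arcs that confine those gadgets to two states. We need neither, because we record only one true literal per clause, and we record it in the edge that the tree *omits*.

Choosing one literal per clause, with no two complementary, is the idea of the reduction to Clique in [Karp 1972]. The two ways of connecting triangles used below come from [Viana and Campêlo n.d.]. Our guard triangles impose forcing constraints in the sense of [Darmann et al. 2011]. Another simulation of such constraints, with in-degree up to 2, is given in [Viana et al. 2021].

A *chordal cactus* is a connected graph whose cycles are edge-disjoint triangles. An *arborescence* is a rooted tree directed away from its root, and its *height* is the number of arcs in a longest directed path. An *out-star* is an arborescence of height at most 1.

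## 2. NP-completeness

We reduce from 3-SAT, the NP-complete problem of deciding whether a CNF formula $\varphi$ with three literals per clause is satisfiable [Garey and Johnson 1979]. We may assume that $\varphi$ has at least two clauses.

For each clause, take a triangle and label its edges with the three literals of the clause. For each pair $\{p,q\}$ of edges with complementary labels, take a new triangle, called a *guard*, and name two of its edges $p_q$ and $q_p$. Let $p_q$ depend on $p$, and let $q_p$ depend on $q$ (Figure 1). There are no other arcs, so $D$ is a disjoint union of out-stars.

```
    clause                 guard                 clause
      /\                    /\                     /\
     /  \ p  ------>  p_q  /  \  q_p  <------   q /  \
    /____\                /____\                 /____\
```

**Figure 1. The guard of two edges with complementary labels. Arrows are arcs of $D$.**

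Form $G$ in either of two ways.

- Identify one vertex of every triangle into a single vertex. This gives diameter 2.
- Pick distinct vertices $s_i,t_i$ in the $i$th triangle, and join consecutive triangles by bridges $t_is_{i+1}$. This gives maximum degree 3.

In both cases $G$ is a chordal cactus, built in polynomial time. Its spanning trees are exactly the subgraphs obtained by deleting one edge from each triangle. Such a tree is feasible if and only if

$$\text{whenever a labeled edge } p \text{ is deleted, so is every } p_q. \tag{$*$}$$

Suppose a feasible tree exists. No two deleted edges $p,q$ have complementary labels, since by $(*)$ their guard would lose two edges. So some assignment makes the labels of all deleted edges true. Each clause triangle has a deleted edge, and hence this assignment satisfies $\varphi$.

Conversely, fix an assignment satisfying $\varphi$. From each clause triangle delete one edge $p$ with a true label, and delete all the edges $p_q$ with it. No guard loses two edges, since complementary literals are not both true. From each guard that is still intact, delete the unnamed edge. Now every triangle has lost exactly one edge and $(*)$ holds, so the remaining edges form a feasible tree. This proves the main result.

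**Theorem 1** *L-DCST$(G,D)$ is NP-complete when $D$ is a disjoint union of out-stars and $G$ is a chordal cactus of diameter 2. The same holds with maximum degree 3 in place of diameter 2.*

Theorem 1 contains the original statement, with the height read as an upper bound. Height exactly 2 follows by padding. For each component of $D$, say of height $h\le 1$, add $2-h$ new bridges to $G$ and arrange them in $D$ as a directed path leading into the root of that component. In the first form of $G$, the new bridges are pendant edges at the common vertex. In the second, they together form a pendant path starting at $s_1$. The diameter or degree bound is preserved. Bridges lie in every spanning tree, so the new dependencies are always met.

The same reduction also gives small components. 3-SAT remains NP-complete when every clause has three distinct variables and every variable occurs exactly twice negated and twice unnegated [Berman et al. 2003, Theorem 1]. For such a formula, each nontrivial component of $D$ is a star $p_q\leftarrow p\to p_r$. We may also replace each star by the path $p\to p_q\to p_r$. Feasibility still implies $(*)$, and the tree built from a satisfying assignment is still feasible, because it deletes all or none of $p,p_q,p_r$.

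**Corollary 1** *For either class of cacti in Theorem 1, L-DCST$(G,D)$ is NP-complete under each of the following restrictions, taken separately:*

1. *every component of $D$ is an arborescence of height exactly 2;*
2. *every component of $D$ is a single vertex or an out-star with two leaves;*
3. *every component of $D$ is a single vertex or a directed path with two arcs.*

Cacti are outerplanar, so items 2 and 3 strengthen the NP-completeness statements for L-DCST in [Viana et al. 2021, Corollary 1].

We turn to the second hardness theorem of [Viana and Campêlo n.d.], where $G$ is planar bipartite with diameter 3 and $D$ consists of oriented cycles and anti-arborescences of height 1. We keep their device of tying edges together by an oriented cycle, of which a feasible tree must contain all or none. The anti-arborescences can be dropped.

Let $C_1,\dots,C_m$ be clauses, each made of three unnegated variables. It is NP-complete to decide whether some assignment makes exactly one variable true in every clause [Garey and Johnson 1979, problem LO4]. By repeating clauses, we may assume that each variable occurs at least three times.

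Start $G$ with a path $a_0c_1a_1c_2\cdots c_ma_m$. Add a vertex $v$ adjacent to all $a_i$, a vertex $z$ adjacent to all $c_i$, and the edge $vz$. Drawing $v$ above the path, $z$ below it, and $vz$ around one end shows that $G$ is planar. It is bipartite, with classes $\{v,c_1,\dots,c_m\}$ and $\{z,a_0,\dots,a_m\}$. Each of $v,z$ is adjacent to the whole opposite class, so the diameter is at most 3. The pair $a_0,c_2$ attains this value.

Label the three edges at $c_i$ with the variables of $C_i$. Let $D$ have one oriented cycle through the edges at $v$ and, for each variable, one oriented cycle through the edges labeled with it. These cycles partition $E$.

A feasible tree contains an edge at $v$, and so it contains all of them. The spanning trees containing this star are those that add exactly one edge at each $c_i$. Such a tree is feasible precisely when it takes all or none of the edges of each variable. Calling a variable true when its edges are taken, we see that feasible trees correspond to assignments with exactly one true variable per clause.

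**Theorem 2** *L-DCST$(G,D)$ is NP-complete when $G$ is planar bipartite with diameter 3 and every component of $D$ is an oriented cycle.*

## 3. A polynomial case

This section explains why the original cactus reduction had to be replaced rather than shortened. Nothing above depends on it.

Given a formula $\varphi$ with three literals per clause, the text of [Viana and Campêlo n.d.] builds the following instance $I(\varphi)$. Each variable $x$ has a triangle with edges $a_x,e_x,e_{\bar x}$, and each clause $C$ has a triangle with edges $e^C_l$ for $l\in C$. All triangles share one vertex. The edges $e_x$ and $e_{\bar x}$ depend on $a_x$, and $e^C_l$ depends on $e_l$. The instance is meant to be feasible if and only if some assignment makes *exactly* two literals true in each clause.

**Theorem 3** *$I(\varphi)$ has a feasible tree if and only if some assignment makes at least two literals true in each clause of $\varphi$. This can be decided in polynomial time.*

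*Proof.* A feasible tree contains at least one of $e_x,e_{\bar x}$. It therefore contains $a_x$, and hence exactly one of $e_x,e_{\bar x}$. Call a literal $l$ true when $e_l$ is in the tree. The tree has two edges in each clause triangle, and their dependencies make both of their literals true.

Conversely, take an assignment with at least two true literals per clause. Choose every $a_x$, every $e_l$ with $l$ true, and two edges with true literals in each clause triangle. This is a feasible tree.

Finally, at least two of $l_1,l_2,l_3$ are true exactly when $(l_1\vee l_2)\wedge(l_1\vee l_3)\wedge(l_2\vee l_3)$ holds. The condition is thus an instance of 2-SAT, which is solvable in linear time [Aspvall et al. 1979]. ∎

The two conditions do differ. Let the clauses be the four triples of $x_1,x_2,x_3,x_4$, all unnegated. Setting every variable true yields a feasible tree. Exactly two true literals per clause would require eight true occurrences in total, which is impossible because each variable occurs three times.

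## References

Aspvall, B., Plass, M. F., and Tarjan, R. E. (1979). A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8(3):121–123.

Berman, P., Karpinski, M., and Scott, A. D. (2003). Approximation hardness of short symmetric instances of MAX-3SAT. *Electronic Colloquium on Computational Complexity*, TR03-049.

Darmann, A., Pferschy, U., Schauer, J., and Woeginger, G. J. (2011). Paths, trees and matchings under disjunctive constraints. *Discrete Applied Mathematics*, 159(16):1726–1735.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press.

Viana, L. A. and Campêlo, M. (n.d.). The Least-Dependency Constrained Spanning Tree Problem. Universidade Federal do Ceará.

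Viana, L. A. and Campêlo, M. (2020). Two dependency constrained spanning tree problems. *International Transactions in Operational Research*, 27(2):867–898.

Viana, L. A., Campêlo, M., Sau, I., and Silva, A. (2021). A unifying model for locally constrained spanning tree problems. *Journal of Combinatorial Optimization*, 42(1):125–150. Numbering as in arXiv:2005.10328.

Zhang, R., Kabadi, S., and Punnen, A. (2011). The minimum spanning tree problem with conflict constraints and its variations. *Discrete Optimization*, 8(2):191–205.
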